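# Only Dot Products: What 4PC Can Compute at a Cost Independent of the Vector Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Trident framework computes a dot product of secret-shared vectors over $\mathbb Z_{2^\ell}$, among four parties with one malicious corruption, using communication independent of the vector length. We ask which other functions have this property and show that there are essentially none. If a function can be computed with $c$ bits and sufficiently small error, then on every input it is determined by $K$ fixed dot products, where $K$ depends only on $c$ and $\ell$. This holds for any number of rounds, any local computation and any setup independent of the shares. Conversely, every such function has a perfectly secure protocol of length-independent cost. In the Boolean world we obtain $K\le 2^{\mathrm{poly}(c)}$.

For $N>3t$ parties with $t$ malicious corruptions, the same characterization holds with polynomials of degree $\lceil N/t\rceil-2$ in place of dot products. The proof also determines which functions of a sum have bounded number-on-forehead complexity, for any fixed number of players.

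## I. Introduction

Privacy-preserving machine learning (PPML) repeatedly reduces a long secret-shared vector to a single value, most often by a dot product. In the maliciously secure three-party framework ABY3 [2], the communication for this operation grows linearly with the length $n$. Trident, by Chaudhari, Rachuri and Suresh [1], uses a fourth party to make it independent of $n$. Later four-party (4PC) frameworks [3], [4] keep this feature, and [4] lowers the constant. With three parties, distributed zero-knowledge proofs [5] reduce the dependence on $n$ to logarithmic.

What else can Trident's four parties compute at a length-independent cost? They can certainly evaluate a few dot products and apply a fixed function to the results. A general protocol has much more freedom: it can interact adaptively, change rings, and apply arbitrary nonlinear maps to the shares. We show that this freedom yields no further functions.

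*Our Setting:* The parties hold replicated shares of a vector, as in Trident, and evaluate a function defined on all vectors. We count the total communication of one evaluation, without amortization. Trident's dot product fits this model at 12 ring elements, once each hash is replaced by a second copy of the hashed value.

*Offline and online cost:* We count both phases. If mask-dependent preprocessing were free, the parties could share the whole table of $f(\cdot-\lambda)$, where $\lambda$ is the mask, and every function would be cheap.

*Earlier limits:* Barkol, Ishai and Weinreb [6] determined when shared values can be multiplied locally into additive shares. Allowing interaction leads to the number-on-forehead (NOF) model [7] for functions $f(z_1+\dots+z_k)$. For two players over $\mathbb F_2$, Hatami, Hosseini and Lovett [8] showed that cheap protocols come from parity decision trees. For three or more players, discrepancy [9], [10] shows that an easy function has a large Gowers norm, but this says nothing about rare inputs. Ramsey arguments [7], [11], [12] do detect rare inputs, and have been applied to particular functions and to classes such as symmetric functions. We know of no earlier exact description of all easy functions of a sum for three or more players.

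### A. Our Contribution

1) *Dot products are complete for 4PC.* At bounded cost and vanishing error, four parties can compute exactly the functions of boundedly many dot products. The limit holds even without privacy, and it is attained with perfect security.

2) *Bounds in the Boolean world.* For $\ell=1$, cost $c$ gives at most $2^{\mathrm{poly}(c)}$ dot products. An exponential is necessary for protocols that need not be private.

3) *Any number of parties.* An extension to more parties was left open in [1]. We determine what becomes of the length-independent operations (Table I). In particular, $N$ parties with $t$ malicious corruptions have exactly the same such operations as $N-t$ semi-honest parties.

4) *Constant error.* Against unbounded adversaries with error $1/3$, the same description holds outside an arbitrarily small fraction of inputs.

| Parties | Corruptions | Functions of boundedly many |
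|---|---|---|
| 3 | 1 malicious | linear forms (necessary condition) |
| 3 | 1 semi-honest | dot products |
| 4 | 1 malicious | dot products |
| $N>3t$ | $t$ malicious | polynomials of degree $\le\lceil N/t\rceil-2$ |

*Table I: Functions computable at bounded cost and vanishing error.*

The main step turns an approximate description by polynomials into an exact one. Correcting values along cubes for this purpose is an idea of Green and Tao [13] and of Kaufman and Lovett [14], who treat polynomials over fields by regularizing the approximating family. We instead couple two random cubes. This needs no equidistribution theory, and it works over rings and for functions not known to be polynomials.

## II. Preliminaries and Definitions

Let $q=2^\ell$, $R=\mathbb Z_q$ and $G=R^n$. Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(a)=e^{2\pi ia}$.

*a) Sharing Semantics:* There are $N$ parties and a threshold $t\ge1$. A sharing of $x\in G$ writes $x=\sum_T x_T$, where $T$ ranges over the sets of $t$ parties and $x_T$ is known to everyone outside $T$. For $N=4$ and $t=1$ this is Trident's sharing, with summands $\mathsf m_x,-\lambda_{x,1},-\lambda_{x,2},-\lambda_{x,3}$.

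*b) Protocols:* A protocol for $f:G\to R$ starts from a uniformly random sharing of $x$ and a *setup*. The setup gives the parties arbitrarily correlated strings, independent of the shares, and includes their coins. A fixed schedule prescribes the length of every message, and the *cost* is the sum of these lengths. Each party outputs an element of $R$ or $\bot$. An aborting party keeps to the schedule; a flag bit per message can announce the abort. A protocol with shared output is covered by appending a reconstruction.

A protocol is:

- *$\varepsilon$-correct* if, for every $x$, all parties in an honest execution output $f(x)$ with probability at least $1-\varepsilon$.
- *$\varepsilon$-sound* if, in addition, for every $x$ and whenever at most $t$ parties replace their messages by any fixed string, the probability that some honest party outputs a value outside $\{f(x),\bot\}$ is at most $\varepsilon$.
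- *strongly $\varepsilon$-sound* if this holds for all strategies of those parties.

Sending a fixed string takes no computation. Hence computational security with abort already implies soundness with negligible error.

*c) Polynomials:* Let $\Delta_hQ(x)=Q(x+h)-Q(x)$. As in [15], a map $Q:G\to\mathbb T$ is a *polynomial of degree at most $D$* if all its $(D+1)$-fold differences vanish. Its $D$-fold differences are then constants $\partial Q(h_1,\dots,h_D)$, symmetric and additive in each argument.

For $h\in G^m$ and $S\subseteq[m]$, put $h_S=\sum_{i\in S}h_i$ and $\Delta_{h,S}=\prod_{i\in S}\Delta_{h_i}$. Expanding $\prod_{i\in S}(1+\Delta_{h_i})$ gives

$$Q(u+h_S)=\sum_{I\subseteq S,\ |I|\le D}\Delta_{h,I}Q(u).\tag{1}$$

Since $(1+\Delta_h)^q=1$ for $h\in G$, the operator $q\Delta_h$ is a multiple of $\Delta_h^2$, and so $q^D\Delta_h$ is a multiple of $\Delta_h^{D+1}$. Thus $Q-Q(0)$ takes values in $q^{-D}\mathbb Z/\mathbb Z$.

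We say that $f$ is *a function of* $Q_1,\dots,Q_k$ if $f=\Gamma(Q_1,\dots,Q_k)$ everywhere, for some map $\Gamma$.

*d) Dot Products:* A *dot product* is a map $x\mapsto\alpha(x)\odot\beta(x)$ with public affine maps $\alpha,\beta:R^n\to R^{n+1}$. Equivalently, it is an ordinary polynomial over $R$ of degree at most two. It takes one call to Trident's $\Pi_{\mathsf{DotP}}$. Every polynomial of degree at most two in the sense of (c) is a function of two dot products (Lemma A.4).

## III. Our Characterization

We state the limits in Section III-A and give the matching protocol in Section III-B.

### A. Limits on Protocols

**Theorem III.1 (Structure).** For all $c,\ell$ and $D\ge1$ there are $\varepsilon_0>0$ and $K$ such that the following holds for every $n$. Suppose that $f:R^n\to R$ has a protocol of cost $c$ that is either

- $\varepsilon_0$-sound, with $\lceil N/t\rceil=D+2$, or
- $\varepsilon_0$-correct, with $\lceil N/t\rceil=D+1$.

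Then $f$ is a function of $K$ polynomials of degree at most $D$. For $D=2$, which includes Trident's setting, $f$ is a function of $K$ dot products.

**Theorem III.2 (Boolean World).** For $\ell=1$, $D=2$ and $c\ge2$, both $K$ and $1/\varepsilon_0$ can be taken at most $2^{c^{O(1)}}$. For sound four-party protocols, neither can be taken to be $2^{o(c)}$.

**Theorem III.3 (Constant Error).** Let $\lceil N/t\rceil=D+2\ge3$ and $\theta>0$. If $f$ has a strongly $1/3$-sound protocol of cost $c$, then outside a $\theta$ fraction of $G$ it agrees with a function of $K(c,\ell,D,\theta)$ polynomials of degree at most $D$.

### B. The Matching Protocol

Let $N>3t$ and $D=\lceil N/t\rceil-2$. Let $f=\Gamma(Q_1,\dots,Q_K)$, where each $Q_i$ has degree at most $D$ and $Q_i(0)=0$. The protocol combines the usual expansion of a polynomial into locally known terms [22] with the cross-checking used in [1].

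> **Protocol $\Pi_{\mathsf{Poly}}$**
>
> – For each $i$ and each set $J$ of at most $D$ summands, every party holding all of $J$ computes $w_{i,J}=\big(\prod_{x_T\in J}\Delta_{x_T}\big)Q_i(0)$.
>
> – The parties input their copies to the perfectly secure protocol of [20], [21] for the following function. If two copies of some $w_{i,J}$ differ, output $\bot$. Otherwise output $\Gamma(\sum_Jw_{1,J},\dots,\sum_Jw_{K,J})$, or a fresh sharing of it.

**Theorem III.4 (Correctness and Security).** $\Pi_{\mathsf{Poly}}$ computes $f$ with perfect security with abort against $t$ malicious parties. Its cost is bounded in terms of $N,\ell,K$. The same holds for $N-t$ parties against $t$ semi-honest corruptions.

The proof appears in Appendix E.

**Corollary III.5.** Fix $\ell$ and $N>3t$. For a family $f_n:R^n\to R$, the following are equivalent.

1. $N$ parties have sound protocols of bounded cost and error tending to zero.
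2. $N-t$ parties have correct protocols of bounded cost and error tending to zero.
3. The $f_n$ are functions of boundedly many polynomials of degree at most $\lceil N/t\rceil-2$.
4. There are perfectly secure protocols of bounded cost, both for $N$ parties with $t$ malicious corruptions (with abort) and for $N-t$ parties with $t$ semi-honest corruptions.

*Proof.* By Theorem III.1, each of 1 and 2 implies 3 for large $n$. Each of the finitely many remaining $f_n$ is a function of its $n$ coordinates. By Theorem III.4, 3 implies 4, and 4 implies both 1 and 2. ∎

## IV. From Protocols to Polynomials

This section proves the limits from four lemmas. Their proofs are deferred to Appendices B and C.

### A. Building Blocks

*a) Covers:* A *$j$-cylinder* is a subset of $G^{D+1}$ in which membership does not depend on coordinate $j$. A *cylinder intersection* is an intersection of one $j$-cylinder for each $j$. Any such set $C$ has the *star property*: if for each $j$ some point of $C$ differs from $z$ at most in coordinate $j$, then $z\in C$.

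Write $\Sigma z=z_1+\dots+z_{D+1}$. Given a list of cylinder intersections with labels in $R$, call $z$ *good* if some set contains it and every set containing it has label $f(\Sigma z)$. An *$(r,\varepsilon)$-cover* of $f$ is a random list of at most $r$ labelled cylinder intersections for which each fixed $z$ is good with probability at least $1-\varepsilon$.

**Lemma IV.1 (Covers).**

(a) In either case of Theorem III.1, a protocol of cost $c$ and error $\varepsilon$ gives a $(2^cq,\,(2^c+1)\varepsilon)$-cover.

(b) A protocol as in Theorem III.3 gives, for every $\varepsilon>0$, an $(r,\varepsilon)$-cover by disjoint sets, with $r=r(c,\ell,D,\varepsilon)$.

*b) Approximation:* A cover describes $f$ on most inputs.

**Lemma IV.2 (Approximation).** Suppose that $f$ has an $(r,\theta/(4r))$-cover, or an $(r,\theta/4)$-cover by disjoint sets. Then outside a $\theta$ fraction of $G$, it agrees with a function of $k(r,\theta,\ell,D)$ polynomials of degree at most $D$.

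*c) Correction:* Call a function $f$ on $G$ *$m$-correctable* if, for all $u,v\in G$ and $h,h'\in G^m$,

$$f(u+h_S)=f(v+h'_S)\ \text{ for all nonempty }S\subseteq[m]\quad\Longrightarrow\quad f(u)=f(v).$$

Thus the value at one vertex of a cube is determined by the values at the others. A polynomial of degree at most $D$ is $(D+1)$-correctable.

**Lemma IV.3 (Correction).** There is $m=m(r,D)$ such that every function with an $(r,\varepsilon)$-cover and $2(D+2)^m\varepsilon<1$ is $m$-correctable.

**Lemma IV.4 (Exactness).** Let $f$ be $m$-correctable, with any range. Suppose that outside a $2^{-m-2}$ fraction of $G$ it agrees with a function of $k$ polynomials of degree at most $D$. Then $f$ is a function of $K(k,m,\ell,D)$ polynomials of degree at most $D$.

The accuracy required here does not depend on $k$. This is what allows the lemmas to be combined without circularity.

### B. Putting the Blocks Together

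*Proof of Theorem III.1.* Put $r=2^cq$, take $m$ from Lemma IV.3, and let $\theta=2^{-m-2}$. Choose $\varepsilon_0$ so that

$$(2^c+1)\varepsilon_0<\min\Big\{\frac{1}{2(D+2)^m},\ \frac{\theta}{4r}\Big\}.$$

Lemma IV.1(a) gives a cover to which Lemmas IV.2 and IV.3 both apply. Their conclusions are the hypotheses of Lemma IV.4. For $D=2$, apply Lemma A.4 and double $K$. ∎

Theorem III.3 follows from Lemma IV.1(b), with $\varepsilon=\theta/4$, and Lemma IV.2. Theorem III.2 is proved in Appendix D.

**Corollary IV.5 (Number on Forehead).** Fix $k\ge2$ and $\ell$. The functions $f_n(z_1+\dots+z_k)$ have bounded deterministic NOF complexity if and only if the $f_n$ are functions of boundedly many polynomials of degree at most $k-1$.

*Proof.* A protocol of cost $c$ gives a $(2^cq,0)$-cover, which is all that the preceding proof uses. Conversely, each term of (1) for $Q(z_1+\dots+z_k)$ omits some $z_j$, so player $j$ can announce it. ∎

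## V. Consequences for Machine Learning

*a) Sums of coordinatewise functions:* Fix $g:R^a\to R$, and let $f_n(x)=\sum_{i=1}^ng(x_i)$ with $x_i\in R^a$. Put $D=\lceil N/t\rceil-2\ge1$. If $g/q$ has degree at most $D$ and $N>3t$, then $\Pi_{\mathsf{Poly}}$ applies. If $g/q$ does not have degree at most $D$, bounded cost is impossible even for strongly $1/3$-sound protocols.

To see this, use the Gowers norms of Appendix A, as in the discrepancy method [9], [10]. We have $\rho=\|e(g/q)\|_{U^{D+1}}<1$, and $\|e(f_n/q)\|_{U^{D+1}}=\rho^n$. By Theorem III.3 with $\theta=1/4$, the function $e(f_n/q)$ has correlation at least $1/2$ with a unimodular function of $K$ polynomials. Expanding that function into at most $q^{DK}$ characters gives correlation at least $q^{-DK}/2$ with a single $e(Q)$ of degree at most $D$. Hence $\rho^n\ge q^{-DK}/2$, which fails for large $n$.

So three parties cannot match Trident's dot product against an unbounded adversary. Four parties cannot extend it to triple products. Nor can they extend it to $\sum_i\mathsf{relu}(x_i)$ when $\ell\ge2$, since the third difference of $\mathsf{relu}$ on $-2,-1,0,1$ equals $1$.

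*b) Maximum:* Suppose that an $m$-correctable function equals a constant outside a fraction smaller than $2^{-m}$. By a union bound, every $u$ has a cube whose other vertices all take that value, so the function is constant. The maximum of $n$ entries is nonconstant, but equals the largest ring element outside a fraction $(1-1/q)^n$. By Lemmas IV.1 and IV.3, no fixed number of parties computes it at bounded cost and vanishing error.

*c) Five parties:* Ordinary polynomials no longer suffice when $D=3$. On $\mathbb F_2^n$, the Hamming weight divided by $8$ has degree three. Five parties can therefore compute the weight modulo $8$ at bounded cost. Its top bit is the elementary symmetric polynomial of degree four, whose correlation with ordinary cubics tends to zero [13], [24]. It is thus not a function of boundedly many of them.

## VI. Conclusion

The dot product accounts for every operation that Trident's four parties can perform at bounded cost and vanishing error. Each further $t$ parties raise the available degree by exactly one.

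We obtained explicit bounds on $K$ only for $\ell=1$ and $D=2$, and good bounds for 64-bit rings remain open. Our results do not cover amortized cost or inputs promised to lie in a subset. It would also be interesting to replace the $2^{\mathrm{poly}(c)}$ fixed dot products by $\mathrm{poly}(c)$ adaptively chosen ones, in analogy with [8].

## Appendix A. Building Blocks

*a) Gowers Norms:* For a complex function $g$ on a finite abelian group, $\|g\|_{U^s}^{2^s}$ is the mean of its $s$-fold multiplicative derivative, over a uniform point and $s$ uniform directions. We use three standard facts.

- $|\mathbb Eg|=\|g\|_{U^1}\le\|g\|_{U^2}\le\cdots$.
- Multiplying by $e(Q)$, with $Q$ of degree at most $D$, preserves the $U^{D+1}$ norm.
- For every cylinder intersection $C\subseteq G^{D+1}$, repeated Cauchy–Schwarz [9], [10] gives

$$|\mathbb E_z\,1_C(z)\,g(\Sigma z)|\le\|g\|_{U^{D+1}}.\tag{2}$$

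*b) Cited Results:*

**Theorem A.1 (Inverse Theorem, [17, Theorem 1.11]).** For $D\ge1$ and $\delta>0$ there is $\gamma=\gamma(D,q,\delta)>0$ with the following property. If $g:G\to\mathbb C$ satisfies $|g|\le1$ and $\|g\|_{U^{D+1}}\ge\delta$, then $|\mathbb E\,g\,e(-Q)|\ge\gamma$ for some polynomial $Q$ of degree at most $D$.

The cases $q=2$ and $D\le2$ were known earlier [15], [18]. For $q=2$ and $D=2$, one can take $Q$ to be an ordinary quadratic divided by $2$, and $\gamma=\Omega(\delta^C)$ for an absolute constant $C$ [19, Corollary 1.6].

**Theorem A.2 (Hales–Jewett [23]).** For all $k,r$ there is $m=\mathrm{HJ}(k,r)$ with the following property. For every $r$-colouring of $[k]^m$, there is a word in $\{0,\dots,k\}^m$ containing a $0$ such that the $k$ words obtained by replacing all its zeros by one $j\in[k]$ have the same colour.

**Theorem A.3 (Corners, [12, Theorem 1.1]).** A subset of $\mathbb F_2^m\times\mathbb F_2^m$ containing no three points $(a,b),(a+w,b),(a,b+w)$ with $w\ne0$ has density at most $\exp(-\Omega(m^{1/600}))$.

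*c) Quadratic Polynomials:*

**Lemma A.4 (Dot Products).** Every $Q:G\to\mathbb T$ of degree at most two is a function of two dot products.

*Proof.* Assume $Q(0)=0$, and let $\mathbf e_i$ be the unit vectors. The bi-additive form $\partial Q$ takes values in $q^{-1}\mathbb Z/\mathbb Z$. Write $\partial Q(\mathbf e_i,\mathbf e_i)=b_i/q$ with $b_i\in\mathbb Z$, and put $\mu(x)=\sum_ib_ix_i\in R$.

As $q$ is even, $Q_1=\mu^2/(2q)$ is well defined, and $\partial Q_1(x,y)=\mu(x)\mu(y)/q$. The diagonal entries of $\partial(Q-Q_1)$ are $(b_i-b_i^2)/q=2a_i/q$ for integers $a_i$. Write its other entries as $a_{ij}/q$. Then

$$Q_2=\Big(\sum_ia_ix_i^2+\sum_{i<j}a_{ij}x_ix_j\Big)\Big/q$$

satisfies $\partial Q_2=\partial(Q-Q_1)$. So $Q-Q_1-Q_2$ is a homomorphism, that is, a linear form divided by $q$. Hence $Q$ is determined by $\mu$ and one ordinary quadratic. ∎

## Appendix B. Analysis of Covers

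*Proof of Lemma IV.1.* Split the parties into blocks $B_0,B_1,\dots,B_{D+1}$ of size at most $t$, with $B_1,\dots,B_{D+1}$ nonempty. For correct protocols take $B_0=\emptyset$. For each $j\ge1$ choose a set $T_j\supseteq B_j$ of $t$ parties.

Let $\omega$ consist of the setup and an independent uniform sharing of zero. Given $z\in G^{D+1}$, add $z_j$ to the summand indexed by $T_j$. For fixed $z$ this gives a uniform sharing of $\Sigma z$, independent of the setup. For fixed $\omega$, the initial state of $B_j$ does not depend on $z_j$.

Fix $\omega$, a transcript $\tau\in\{0,1\}^c$ and $y\in R$. Consider the condition that every party in $B_j$, on receiving the messages in $\tau$, sends the messages in $\tau$ and outputs $y$. It defines a $j$-cylinder. Let $C_{\tau,y}$ be the intersection of these cylinders over $j\ge1$, with label $y$.

(a) If $z\in C_{\tau,y}$, induction on the rounds shows that the honest parties output $y$ when $B_0$ sends its part of $\tau$. So for each $\tau$, the probability that $z$ lies in a set $C_{\tau,y}$ with a wrong label is at most $\varepsilon$. By correctness, $z$ lies in no set with probability at most $\varepsilon$. A union bound proves (a).

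(b) Let $\omega_0$ be the part of $\omega$ held by $B_0$. A *reply rule* specifies each bit sent by $B_0$ as a function of the bits it received earlier. There are at most $J=2^{c2^c}$ rules. Let $a_{\sigma,y}(z,\omega)$ indicate that all honest parties output $y$ when $B_0$ follows rule $\sigma$. This happens exactly when $z\in C_{\tau,y}$ for some $\tau$ consistent with $\sigma$. Define

$$\mathrm{val}_y(z)=\mathbb E_{\omega_0}\max_\sigma\mathbb E\big[a_{\sigma,y}(z,\omega)\mid\omega_0\big].$$

For fixed $z$ and $\omega_0$, honest behaviour is a reply rule, so $\mathrm{val}_{f(\Sigma z)}(z)\ge2/3$. An adversary with $z$ hard-wired can recover $\omega_0$ and choose the best rule. Hence $\mathrm{val}_y(z)\le1/3$ for all other $y$.

Draw $s$ samples of $\omega_0$, and for each of them draw $s$ conditional samples of $\omega$. Replace both expectations by empirical means. The resulting estimate has mean absolute error at most $(J+1)/\sqrt s$. So for each $z$, the largest estimate belongs to $y=f(\Sigma z)$, except with probability at most $6q(J+1)/\sqrt s$. Choose $s$ to make this at most $\varepsilon$.

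The estimates depend only on which of the $(D+1)s^22^cq$ sampled cylinders contain $z$. Complements and intersections of $j$-cylinders are $j$-cylinders, so each membership pattern defines a cylinder intersection. Label each of these disjoint sets by a $y$ with the largest estimate. ∎

*Proof of Lemma IV.2.* We use an energy increment. For a tuple $\mathbf Q$ of polynomials, initially empty, put

$$p_y=\mathbb E[1_{f=y}\mid\mathbf Q],\qquad g_y=1_{f=y}-p_y,\qquad V=\sum_y\|g_y\|_2^2.$$

Then $V=\mathbb E[1-\sum_yp_y^2]=\mathbb E_x\,g_{f(x)}(x)\le1$. The best predictor of $f$ from $\mathbf Q$ has error $\mathbb E[1-\max_yp_y]\le V$, so we may stop once $V\le\theta$.

Suppose that $V>\theta$. Summing over the sets of the cover, let

$$H(z)=\sum_C1_C(z)\,g_{\mathrm{label}(C)}(\Sigma z).$$

Since $g_{f(x)}(x)\ge0$, every good $z$ has $H(z)\ge g_{f(\Sigma z)}(\Sigma z)$. At other points this inequality fails by at most $r+1$, or by at most $2$ if the sets are disjoint. Under either hypothesis, the mean of $H$ over the cover and a uniform $z$ is at least $\theta/2$.

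Some term therefore has mean at least $\theta/(2r)$, and (2) gives $\|g_y\|_{U^{D+1}}\ge\theta/(2r)$ for some $y$. Theorem A.1 gives $Q$ with $|\mathbb E\,g_y\,e(-Q)|\ge\gamma$. Appending $Q$ to $\mathbf Q$ lowers $\|g_y\|_2^2$ by $\|\mathbb E[g_y\mid\mathbf Q,Q]\|_2^2\ge\gamma^2$, and raises no other term of $V$. The process stops within $\gamma^{-2}$ steps. ∎

*Proof of Lemma IV.3.* We apply the Ramsey argument of [7], [11] to two cubes at once. Let $m=\mathrm{HJ}(D+1,r^2)$, and suppose that $f(u+h_S)=f(v+h'_S)$ for all nonempty $S$. For a word $a\in\{0,\dots,D+1\}^m$ define $z(a)\in G^{D+1}$ by

$$z(a)_j=1_{j=1}\,(u+h_{[m]})-\sum_{i:\,a_i=j}h_i.$$

Then $\Sigma z(a)=u+h_{S(a)}$, where $S(a)=\{i:a_i=0\}$. Define $z'(a)$ in the same way from $v,h'$. By a union bound, we can fix a list for which all these $2(D+2)^m$ points are good.

Colour each word $a$ without zeros by a pair $(C,C')$ from the list with $z(a)\in C$ and $z'(a)\in C'$. These two sets have labels $f(u)$ and $f(v)$. Theorem A.2 gives a word $a$ with $S=S(a)\ne\emptyset$ whose $D+1$ substitutions share a colour $(C,C')$.

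Substituting $j$ for $0$ changes only coordinate $j$ of $z(a)$ and of $z'(a)$. By the star property, $z(a)\in C$ and $z'(a)\in C'$. Both points are good, so

$$f(u)=f(u+h_S)=f(v+h'_S)=f(v).\qquad∎$$

## Appendix C. Analysis of Exactness

Fix $q$. For a tuple $\mathbf Q$ of polynomials, the *$m$-type* of $u\in G$ is the distribution of $(\mathbf Q(u+h_S))_{S\subseteq[m]}$ for uniform $h\in G^m$. We prove Lemma IV.4 together with the next two lemmas.

**Lemma C.1 (Types).** Let $D\ge0$, $\delta>0$, and let $\mathbf Q$ consist of $k$ polynomials of degree at most $D$. There is a tuple $\mathbf Q'$ of at most $k'(k,m,\delta,q,D)$ polynomials of degree at most $D$ with the following property. Whenever $\mathbf Q'(u)=\mathbf Q'(v)$, the $m$-types of $u$ and $v$ for $\mathbf Q$ are within statistical distance $\delta$.

**Lemma C.2 (Degree Reduction).** Let $D\ge1$, and let $Q$ have degree at most $D$ and satisfy $\|e(Q)\|_{U^D}\ge\eta>0$. Then $Q$ is a function of $k''(\eta,q,D)$ polynomials of degree at most $D-1$.

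For prime fields, Lemma C.2 is due to Tao and Ziegler [15], following [13], [14].

The proof is by induction on $D$. Lemma C.1 is trivial for $D=0$. Lemma C.2 holds for $D=1$, because a character with nonzero mean is constant. The following three steps complete the induction.

*Step 1: Lemma C.1 for $D$ implies Lemma IV.4 for $D$.*

Let $f$ agree with $\Gamma(\mathbf Q)$ outside a $2^{-m-2}$ fraction. Take $\mathbf Q'$ for $\delta=1/4$, and suppose that $\mathbf Q'(u)=\mathbf Q'(v)$. We can couple two uniform elements $h,h'$ of $G^m$ so that, with probability at least $3/4$,

$$\mathbf Q(u+h_S)=\mathbf Q(v+h'_S)\quad\text{for all }S.$$

For nonempty $S$, each of $u+h_S$ and $v+h'_S$ is uniform in $G$. So $f$ differs from $\Gamma(\mathbf Q)$ at one of these points with probability less than $2^{m+1}\cdot2^{-m-2}=1/2$. Some outcome therefore has $f(u+h_S)=f(v+h'_S)$ for every nonempty $S$. Correctability gives $f(u)=f(v)$, so $f$ is a function of $\mathbf Q'$.

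*Step 2: For $D\ge2$, Lemma IV.4 for $D-1$ implies Lemma C.2 for $D$.*

Theorem A.1 gives $Q_0$ of degree at most $D-1$ such that $W=Q-Q_0$ has mean $\beta=\mathbb E\,e(W)$ with $|\beta|\ge\gamma$. We sample derivatives, following Bogdanov and Viola [16]. For every $x$,

$$\mathbb E_a\,e(\Delta_aW(x))=\beta\,e(-W(x)).$$

The possible values of the right side are at least $4\gamma q^{-D}$ apart. An average over $s$ independent directions $a_1,\dots,a_s$ has mean squared error at most $1/s$. Rounding it to the nearest possible value thus recovers $W(x)$, except with probability at most $q^{2D}/(4\gamma^2s)$.

Choose $s$ to make this at most $2^{-D-3}$, and fix directions that achieve this bound for uniform $x$. Outside a $2^{-D-3}$ fraction, $Q$ then agrees with a function of $Q_0,\Delta_{a_1}W,\dots,\Delta_{a_s}W$. All of these have degree at most $D-1$. Since $Q$ is $(D+1)$-correctable, Lemma IV.4 applies.

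*Step 3: Lemma C.2 for $D$ and Lemma C.1 for $D-1$ imply Lemma C.1 for $D$.*

Assume $\mathbf Q(0)=0$. The types are then distributions on a group of order $M=q^{Dk2^m}$. Put $\eta=\delta/M$. Each Fourier coefficient of the type of $u$ has the form

$$\varphi(u)=\mathbb E_h\,e(\Psi(u,h)),\qquad\Psi(u,h)=\sum_{S\subseteq[m]}Q_S(u+h_S),$$

where the $Q_S$ are integer combinations of the entries of $\mathbf Q$. By Fourier inversion, it suffices to ensure that $|\varphi(u)-\varphi(v)|\le2\eta$ for every coefficient. This is automatic if $|\varphi|\le\eta$ everywhere. Call the remaining coefficients *large*.

Put $Q_I^*=\sum_{S\supseteq I}Q_S$. By (1),

$$\Psi(u,h)=Q^*_\emptyset(u)+\sum_{1\le|I|\le D}\Delta_{h,I}Q_I^*(u).\tag{3}$$

We claim that a large coefficient has $\|e(Q_I^*)\|_{U^D}\ge\eta$ whenever $1\le|I|\le D$.

Choose $u_0$ with $|\varphi(u_0)|>\eta$. Then $\Psi_0=\Psi(u_0,\cdot)$ is a polynomial of degree at most $D$ on $G^m$, and

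$$\mathbb E\,e(\partial\Psi_0)=\|e(\Psi_0)\|_{U^D}^{2^D}\ge\eta^{2^D},\qquad\partial\Psi_0(a^1,\dots,a^D)=\sum_S\partial Q_S(a^1_S,\dots,a^D_S).$$

Restricting one argument of a multi-additive form to a subgroup cannot decrease this mean (compare [25]). Indeed, with the other arguments fixed, the mean over that argument is $1$ if the resulting character is trivial and $0$ otherwise.

List the elements of $I$ as $i_1,\dots,i_D$, with repetitions if needed. Restrict each $a^j$ in turn to be supported on coordinate $i_j$. Only the terms with $S\supseteq I$ survive, and the form becomes $\partial Q_I^*$. This proves the claim.

At most $q^{Dk}$ distinct polynomials $Q_I^*$ arise in the claim. By Lemma C.2, all of them are functions of a single tuple $\mathbf L$ of boundedly many polynomials of degree at most $D-1$.

Each $\Delta_{h,I}Q_I^*(u)$ is a signed sum of values $Q_I^*(u+h_S)$. So by (3), a large coefficient $\varphi(u)$ equals $e(Q^*_\emptyset(u))$ times the mean of a fixed unimodular function under the $m$-type of $u$ for $\mathbf L$.

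Apply Lemma C.1 for $D-1$ to $\mathbf L$ with distance $\eta$, obtaining $\mathbf L'$, and set $\mathbf Q'=(\mathbf Q,\mathbf L')$. If $\mathbf Q'(u)=\mathbf Q'(v)$, then $Q^*_\emptyset(u)=Q^*_\emptyset(v)$ and the two means differ by at most $2\eta$. Hence $|\varphi(u)-\varphi(v)|\le2\eta$. ∎

## Appendix D. Analysis of the Boolean World

We prove Theorem III.2. Here $q=2$, $D=2$ and $r=2^{c+1}$.

*a) Correction:* We replace Theorem A.2 by Theorem A.3. Choose $m=O(c^{600})$ so that every subset of $\mathbb F_2^m\times\mathbb F_2^m$ of density at least $r^{-2}$ contains a corner. Let the cover have error below $8^{-m}/2$.

Take $u,v,h,h'$ as in the proof of Lemma IV.3, and identify vectors in $\mathbb F_2^m$ with subsets of $[m]$. Put $z(a,b,p)=(u+h_a,h_b,h_p)$, and define $z'$ likewise from $v,h'$. Fix a list for which all these $2\cdot8^m$ points are good.

Colour $(a,b)$ by a pair $(C,C')$ containing $z(a,b,a+b)$ and $z'(a,b,a+b)$. The labels are $f(u)$ and $f(v)$. Some colour class contains a corner $(a,b),(a+w,b),(a,b+w)$ with $w\ne0$. The star property puts $z(a,b,a+b+w)$ in $C$ and $z'(a,b,a+b+w)$ in $C'$. Hence $f(u)=f(u+h_w)=f(v+h'_w)=f(v)$, and $f$ is $m$-correctable.

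*b) Approximation:* Take $\theta=2^{-m-2}$. With the bound of [19], Lemma IV.2 gives $k=(r/\theta)^{O(1)}=2^{c^{O(1)}}$ ordinary quadratics. Both requirements on the error are met by some $\varepsilon_0=2^{-c^{O(1)}}$.

*c) Exactness:* In Step 3 with $\delta=1/4$, we have $\log(1/\eta)=O(k2^m)$. If $Q$ is an ordinary quadratic and $\partial Q$ has rank $\rho$, then $\|e(Q)\|_{U^2}^4=2^{-\rho}$. Moreover, $Q$ is a function of $\rho+1$ linear forms, since $Q(x+y)=Q(x)+Q(y)-Q(0)$ for $y$ in the kernel of $\partial Q$.

So each $Q_I^*$ in the claim is a function of $O(k2^m)$ linear forms. At most $k$ of these polynomials span the rest, so $\mathbf L$ needs only $O(k^22^m)$ linear forms. The type of $u$ for a linear tuple depends only on $\mathbf L(u)$, so we can take $\mathbf L'=\mathbf L$. Step 1 gives $K=O(k^22^m)=2^{c^{O(1)}}$.

*d) Tightness:* Four parties can open a shared bit with 12 bits of communication, despite one corruption: each takes the majority of three copies of its missing summand.

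Let $f(a,X)=X_a$, with a $b$-bit address $a$ and a $2^b$-bit table $X$. Opening $a$ and then $X_a$ is $0$-sound and costs $12(b+1)$ bits. Every quadratic in $(a,X)$ has the form $p_0(X)+\sum_{j=1}^ba_jp_j(X)+p'(a)$. If $K$ quadratics determine $f$, then their $K(b+1)$ bits $p_j(X)$ determine $X$. Hence $K\ge2^b/(b+1)$.

For the error, test whether $x=0$ by opening $s$ random parities specified by the setup. This is $2^{-s}$-sound and costs $12s$ bits. The zero test has degree $n$ over $\mathbb F_2$, whereas a function of $K$ dot products has degree at most $2K$. So at cost $12s$ we must have $\varepsilon_0<2^{-s}$. ∎

## Appendix E. Security of our Construction

*Proof of Theorem III.4.* By (1), $\sum_Jw_{i,J}=Q_i(x)$. Each term takes $D\ell$ bits, and the number of terms does not depend on $n$. The call to [20], [21], including its Byzantine agreements and padding to a fixed schedule, therefore has cost bounded in terms of $N,\ell,K$. Since $N>3t$, that call is perfectly secure, and we may treat it as ideal.

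Each term is held by at least $N-Dt\ge t+1$ parties, and so by an honest party. The simulator knows the corrupt parties' summands and computes the copies that they should submit. If any submitted copy differs, it requests an abort and returns $\bot$. Otherwise it forwards their ideal output. The real protocol aborts in exactly the same cases and otherwise outputs $f(x)$, or a fresh sharing of it. The simulation is therefore perfect.

With $N-t$ semi-honest parties, each term has at least $N-t-Dt\ge1$ holders. Since $N-t>2t$, the passively secure protocol of [20] evaluates the same function. ∎
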